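# The Knothe–Rosenblatt distance in a random frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knothe–Rosenblatt distance metrizes the adapted weak topology, which is strictly finer than the weak topology even for bounded densities. We study what remains of this gap when the $L^1$ version of the distance is averaged over all orthonormal frames of $\mathbb R^N$.

On Ahlfors $s$-regular probabilities on the unit ball, with a fixed regularity constant, the averaged distance is Hölder equivalent to the Wasserstein distance unless $s\in\{1,\dots,N-1\}$. For these integers and a large constant, even the topologies differ. For uniformly bounded densities on the ball, the optimal Hölder exponent has order $1/\log N$, whereas it is $1/2$ for the averaged adapted Wasserstein distance.

For densities bounded above and below relative to the standard Gaussian, the sharp exponent with respect to $\mathcal W_2$ is $1/2$ for every $N\ge2$. In this class the first $N-1$ components of the Knothe–Rosenblatt map are Lipschitz stable on average, and are Sobolev functions in almost every frame. No continuity of the densities is assumed.

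*keywords: Knothe–Rosenblatt coupling, adapted weak topology, projection theorems, quantitative stability*

## 1. Introduction

Let $N\ge2$. We write $B$ for the closed unit ball of $\mathbb R^N$, $\gamma$ for the standard Gaussian measure, and $\mathcal W_p$ for the Euclidean Wasserstein distance. For a probability $\mu$, let $K_k^\mu(x_{<k})$ be the conditional law of the $k$-th coordinate given the preceding ones.

The *quantile process* $Q^\mu:(0,1)^N\to\mathbb R^N$ is defined recursively: $Q^\mu_k(u)$ is the $u_k$-quantile of $K^\mu_k(Q^\mu_{<k}(u))$. If $U$ is uniform, then $(Q^\mu(U),Q^\nu(U))$ is the *Knothe–Rosenblatt coupling*, and
$$\mathcal{KR}(\mu,\nu):=\mathbb E|Q^\mu(U)-Q^\nu(U)|_1 .$$
A coupling $(X,Y)$ is *bicausal* if, given $(X_{<k},Y_{<k})$, the variables $X_k$ and $Y_k$ have laws $K^\mu_k(X_{<k})$ and $K^\nu_k(Y_{<k})$. The infimum of $\mathbb E|X-Y|_1$ over such couplings is the *adapted Wasserstein distance* $\mathcal{AW}(\mu,\nu)$.

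### 1.1. Random frames

Beiglböck, Pammer and Posch [4] proved that $\mathcal{KR}$ and $\mathcal{AW}$ induce the same topology. Weak convergence does not suffice for convergence in this topology. For instance,
$$\mu_n=\big(1+\tfrac12\sin(nx_1)\operatorname{sgn}x_2\big)\gamma \tag{1.1}$$
tends to $\gamma$ in $\mathcal W_2$ but not in $\mathcal{AW}$.

This sensitivity is intended when the coordinates are times. When triangular maps are used to sample or compare measures on Euclidean space, it is an instability, and the coordinates are ours to choose. We ask whether it persists in typical coordinates.

**Definition 1.1.** Let $\theta=(\theta_1,\dots,\theta_N)$ be a Haar distributed orthonormal frame, and let $\mu^\theta$ be the image of $\mu$ under $x\mapsto(\theta_k\cdot x)_{k\le N}$. Set
$$\overline{\mathcal{KR}}(\mu,\nu):=\mathbb E\,\mathcal{KR}(\mu^\theta,\nu^\theta),\qquad \overline{\mathcal{AW}}(\mu,\nu):=\mathbb E\,\mathcal{AW}(\mu^\theta,\nu^\theta).$$

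Then $\mathcal W_1\le\overline{\mathcal{AW}}\le\overline{\mathcal{KR}}$. The metric $\overline{\mathcal{KR}}$ is rotation invariant, and $\mu\mapsto (Q^{\mu^\theta})_\theta$ embeds it isometrically into $L^1$. Convergence in $\overline{\mathcal{KR}}$ gives adapted weak convergence in probability with respect to $\theta$, hence in almost every frame along a subsequence.

### 1.2. A Marstrand theorem for the adapted weak topology

Some assumption is needed, since a finitely supported measure is determined by its first coordinate in almost every frame. The relevant quantity is the Riesz energy $I_k(\mu):=\iint|x-y|^{-k}\,d\mu\, d\mu$.

**Theorem 1.2.** *Let $\mu_n\to\mu$ weakly on $B$ and let $k\in\{0,\dots,N-1\}$. Assume that*

1. *$k=0$, or $I_k(\mu_n)\to I_k(\mu)<\infty$;*
2. *$k=N-1$, or $\mu$ is concentrated on a Borel set of $(k+1)$-dimensional Hausdorff measure zero.*

*Then $\overline{\mathcal{KR}}(\mu_n,\mu)\to0$.*

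In particular, weak convergence together with convergence of the single finite number $I_{N-1}$ is enough.

For $0<s\le N$ and $\Lambda\ge1$, let $\mathcal F_s(\Lambda)$ consist of the probabilities on $B$ with $\mu(B(x,r))\le\Lambda r^s$ for all $x$ and $r$. For $s=N$ this is a bound on the density. The *Ahlfors regular* measures $\mathcal A_s(\Lambda)\subseteq\mathcal F_s(\Lambda)$ also satisfy $\mu(B(x,r))\ge r^s/\Lambda$ for $x\in\operatorname{supp}\mu$ and $r\le1$.

**Theorem 1.3.** *Let $0<s\le N$.*

1. *If $s\notin\{1,\dots,N-1\}$, there are $\alpha(N,s)>0$ and $C(N,s,\Lambda)$ such that $\overline{\mathcal{KR}}\le C\,\mathcal W_1^\alpha$ on $\mathcal A_s(\Lambda)$.*
2. *If $s\in\{1,\dots,N-1\}$ and $\Lambda$ is large enough, there are $\mu_n\to\mu$ weakly in $\mathcal A_s(\Lambda)$ with $\liminf_n\mathcal{AW}(\mu_n^\theta,\mu^\theta)>0$ for almost every $\theta$.*

### 1.3. Optimal Hölder exponents

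For $s>N-1$, no lower bound on the mass of balls is needed. Given a distance $D$, let $\alpha_{N,s}(D)$ be the supremum of all $\alpha$ such that, for every $\Lambda$, an estimate $D\le C\,\mathcal W_1^\alpha$ holds on $\mathcal F_s(\Lambda)$.

**Theorem 1.4.** *Let $s=N-1+\beta$ with $0<\beta\le1$, and put $H:=\sum_{m=1}^{N-1}1/m$. With an absolute constant $c>0$,*
$$\alpha_{N,s}(\overline{\mathcal{AW}})=\frac\beta2,\qquad\qquad \frac{c\,\beta}{\log N}\le\alpha_{N,s}(\overline{\mathcal{KR}})\le\frac1{1+H}\le\frac1{\log N}.$$

Thus the two metrics, which have the same topology in every frame, separate quantitatively in high dimension. The logarithm arises as follows. Projecting out $m$ random directions gains about $m/2$ derivatives. Outside a set of mass $b$, the corresponding step of the coupling therefore amplifies earlier errors by at most $b^{-O(1/m)}$ in mean. These factors multiply, and an example shows that they can occur together. We determine the order of the Knothe–Rosenblatt exponent in $N$, not its exact value.

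### 1.4. Densities bounded from below

Let $\mathcal G(\Lambda)$ be the set of probabilities $f\gamma$ with $f$ measurable and $\Lambda^{-1}\le f\le\Lambda$. This class contains (1.1) for $\Lambda\geq 2$. On it the loss in the exponent disappears.

**Theorem 1.5.** *Let $\Lambda>1$. There is $C=C(N,\Lambda)$ such that the following hold for all $\mu,\nu\in\mathcal G(\Lambda)$.*

1. *We have*
$$\overline{\mathcal{KR}}(\mu,\nu)\le C\,\mathcal W_2(\mu,\nu)^{1/2}.$$
*The exponent cannot be increased, even for $\overline{\mathcal{AW}}$.*
2. *For $k<N$ we have $\mathbb E|Q_k^{\mu^\theta}(U)-Q_k^{\nu^\theta}(U)|\le C\,\mathcal W_2(\mu,\nu)$.*
3. *Let $T^\theta$ be the increasing triangular map from $\gamma$ to $\mu^\theta$. For $k<N$ and almost every $\theta$ we have $T_k^\theta\in W^{1,1}_{\rm loc}$, and $\mathbb E\int|\nabla T^\theta_k|\,d\gamma\le C$.*

In a fixed frame there is no such gain of regularity: replace $\sin(nx_1)$ in (1.1) by a rough function. For large $N$, the lower bound on $f$ cannot be dropped from the first assertion (Remark 4.3).

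### 1.5. Literature

The adapted weak topology has many equivalent descriptions [2]. Convergence of triangular maps under total variation convergence is due to Bogachev, Kolesnikov and Medvedev [6]. The exact topology was identified in [4], where $\mathcal{KR}$ and $\mathcal{AW}$ are also compared for Lipschitz kernels. Bounds for $\mathcal{AW}$ by non-adapted distances are given in [1, 5, 12]. They concern a fixed frame and rely on total variation, smoothing, or regularity of kernels or densities.

For Brenier maps, Hölder stability is proved in [10], and the sharp exponent $1/3$ from $\mathcal W_2$ to $L^2$ for a uniform source on a convex body in [18]. Lipschitz stability under Hölder assumptions on the densities is proved in [8]. The norms and classes in these works differ from ours. Theorem 1.5(3) is a partial counterpart of the $W^{2,1}$ theorem of De Philippis and Figalli [11].

Several of our tools are classical. The use of energies to project and slice measures originates with Marstrand, Kaufman and Mattila; see [15, 16], and [19] for Sobolev regularity of projections. Proposition 3.2 quantifies the almost sure injectivity of projections, as in [3]. Lemma 4.1 is a vector-valued relative of a lemma in [9], and its iteration is modelled on Yomdin's bound for volume growth [20]. Lemma 5.1 is a Gaussian form of velocity averaging [13].

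### 1.6. Organisation of the paper

Section 2 collects Fourier estimates. Section 3 proves Theorems 1.2 and 1.3. Sections 4 and 5 prove Theorems 1.4 and 1.5, respectively.

## 2. Preparations

### 2.1. Setting and notation

Constants implicit in $\lesssim$ may depend on dimensions, fixed exponents and $\Lambda$. Disintegrations are chosen jointly measurable in $\theta$.

Unless stated otherwise, $(X,Y)$ is the Knothe–Rosenblatt coupling of $\mu^\theta$ and $\nu^\theta$, expectations include $\theta$, and
$$d_k:=\mathbb E|X_{1:k}-Y_{1:k}|_1 .$$
Thus $d_1\le\mathcal W_1(\mu,\nu)$ and $d_N=\overline{\mathcal{KR}}(\mu,\nu)$. For given $\theta$, the densities of $X_{1:k}$ and $Y_{1:k}$, when they exist, are denoted by $p_k$ and $q_k$. We set $p_0=q_0=1$.

We use three facts. First, nonnegative functions $P,P'$ with integrals $p,p'$ satisfy
$$p\,\|P/p-P'/p'\|_1\le2\|P-P'\|_1, \tag{2.1}$$
where $0/0$ stands for an arbitrary probability density. Second, every bicausal coupling in a fixed frame satisfies
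$$\mathbb E\big|\mathbb E[X_k|X_{<k}]-\mathbb E[Y_k|Y_{<k}]\big|\le\mathbb E|X_k-Y_k|. \tag{2.2}$$
Third, convergence in total variation together with convergence of first moments implies convergence in $\mathcal{KR}$ [4, Corollary 3.2]. This allows us to smooth densities in the proofs.

### 2.2. Projections and energies

Let $g\ge0$ on $\mathbb R^N$ and $w\ge0$ on $\mathbb R^k$, and let $\bar w(R)$ be the mean of $w$ on the sphere of radius $R$. Polar coordinates give
$$\mathbb E\int_{\mathbb R^k}g\Big(\sum_{i\le k}\xi_i\theta_i\Big)w(\xi)\,d\xi=c_{N,k}\int_{\mathbb R^N}g(\zeta)\,\bar w(|\zeta|)\,|\zeta|^{k-N}d\zeta. \tag{2.3}$$
We recall two facts from [16, Chapter 3]. If $0<k<N$ and $m$ is a difference of measures on $B$ of finite $k$-energy, then $I_k(m)$ is a constant multiple of $\int|\hat m|^2|\zeta|^{k-N}d\zeta$. Moreover,
$$\int_{|\zeta|\le R}|\hat\mu|^2\lesssim R^{N-s}\qquad(\mu\in\mathcal F_s(\Lambda),\ R\ge1). \tag{2.4}$$
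By (2.3), finiteness of $I_k(\mu)$ implies $p_k\in L^2$ for almost every $\theta$. Dyadic summation of (2.4) gives
$$\mathbb E\|p_k\|_{H^\sigma}^2\lesssim1\qquad(\mu\in\mathcal F_s(\Lambda),\ 0\le2\sigma<s-k). \tag{2.5}$$
For $0<r\le1$ put
$$\omega_k(r)^2:=\int|\hat\mu(\zeta)|^2|\zeta|^{k-N}\min(1,r|\zeta|)^2\,d\zeta.$$
If $I_k(\mu)<\infty$, then $\omega_k(r)\to0$ as $r\to0$.

**Lemma 2.1.** *Let $1\le k<N$, $0<\kappa<1$ and $\mu,\nu\in\mathcal F_{k+\kappa}(\Lambda)$. Then $\omega_k(r)\lesssim r^{\kappa/2}$ and $I_k(\mu-\nu)\lesssim\mathcal W_1(\mu,\nu)^\kappa$.*

*Proof.* The first bound follows from (2.4) by dyadic summation.

For the second, let $\delta=\mathcal W_1(\mu,\nu)>0$ and $g(z)=\min(|z|^{-k},\delta^{-k})$. Summation over dyadic annuli shows that replacing the Riesz kernel by $g$ changes the energy by $O(\delta^\kappa)$. It also shows that $g*(\mu-\nu)$ has Lipschitz constant $O(\delta^{\kappa-1})$. The integral of this function against $\mu-\nu$ is therefore $O(\delta^\kappa)$. ∎

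Fix $1\le k<N$ and probabilities $\mu,\nu$ on $B$ of finite $k$-energy. For $x\in\mathbb R^k$ and $t\in\mathbb R$ set
$$M^\mu(x,t):=p_k(x)K^{\mu^\theta}_{k+1}(x;(-\infty,t]),\qquad \|M\|:=\int_{|x|\le1}\int_{-1}^2|M|\,dt\,dx.$$
Since $M^\mu(x,t)=p_k(x)$ for $t\ge1$, we have $\|p_k-q_k\|_1\le\|M^\mu-M^\nu\|$. Let $M^r$ be the convolution of $M^\mu$ in $x$ with the probability density $\chi_r\propto e^{-|x|/r}$.

**Lemma 2.2.** *We have $\mathbb E\|M^\mu-M^\nu\|\lesssim I_k(\mu-\nu)^{1/2}$ and $\mathbb E\|M^\mu-M^r\|\lesssim\omega_k(r)$.*

*Proof.* Put $u^\mu(x,t)=p_k(x)\int_{y\le t}e^{y-t}K^{\mu^\theta}_{k+1}(x;dy)$. Then
$$M^\mu(x,t)=u^\mu(x,t)+\int_{-1}^tu^\mu(x,t')\,dt',$$
so $\|M^\mu-M^\nu\|\lesssim\|u^\mu-u^\nu\|_2$.

The Fourier transform of $u^\mu$ is $\widehat{\mu^\theta}(\xi,\tau,0)/(1+i\tau)$. The mean of $(1+\tau^2)^{-1}$ on the sphere of radius $R$ in $\mathbb R^{k+1}$ is $O(1/R)$. Plancherel's theorem and (2.3), applied in dimension $k+1$, give the first claim. For the second, insert the multiplier $|1-\hat\chi_r(\xi)|\lesssim\min(1,r|\xi|)$. ∎

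## 3. When the averaged distance induces the weak topology

There are two mechanisms. Below the dimension of $\mu$, conditional laws are stable because projection smooths. Above it, the coordinates already seen determine the point.

**Proposition 3.1.** *Let $1\le k<N$, and let $\mu,\nu$ be probabilities on $B$ of finite $k$-energy. For $0<r\le1$,*
$$d_{k+1}\lesssim d_k/r+\omega_k(r)+I_k(\mu-\nu)^{1/2}.$$

*Proof.* Suppose that $M=pF$ and $M'=p'F'$, where $F,F'$ are the distribution functions of kernels $K,K'$ on $[-1,1]$. From $p|F-F'|\le|M-M'|+|p-p'|$ we obtain
$$\int_{|x|\le1}\mathcal W_1(K(x),K'(x))\,p(x)\,dx\le2\|M-M'\|. \tag{3.1}$$
Let $K^r(x)$ have distribution function $M^r(x,\cdot)/M^r(x,1)$. Since $|\nabla\chi_r|\le\chi_r/r$, this ratio is $2/r$-Lipschitz in $x$. Hence $K^r$ is $4/r$-Lipschitz for $\mathcal W_1$.

The quantile coupling is optimal on the line. Inserting $K^r(X_{1:k})$ and $K^r(Y_{1:k})$ between the two conditional laws, and using (3.1), gives
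$$\mathbb E|X_{k+1}-Y_{k+1}|\le 2\mathbb E\|M^\mu-M^r\|+4d_k/r+2\mathbb E\|M^\nu-M^r\|.$$
Now apply Lemma 2.2. ∎

**Proposition 3.2.** *Let $1\le k<N$, and let $\mu,\nu$ be probabilities on $B$. Suppose that a compact set $S$ is covered by finitely many balls with radii $t_i$. For $0<r\le1$ and $\rho>0$,*
$$d_N\lesssim\rho+\frac{d_k+\mathcal W_1(\mu,\nu)}r+\mu(S^c)+\sum_i\Big(\frac{r+t_i}\rho\Big)^k.$$

*Proof.* Express $X$ and $Y$ in the original coordinates, and let $P$ be the projection onto the span of $\theta_1,\dots,\theta_k$. For each $\theta$, glue on a variable $Y'\sim\mu$ with $\mathbb E|Y-Y'|=\mathcal W_1(\mu,\nu)$.

Call $x$ *ambiguous* if some $y\in S$ satisfies $|x-y|\ge\rho$ and $|P(x-y)|\le r$. Fix $x$, and choose in the $i$-th ball a point $y_i$ with $|x-y_i|\ge\rho$, if there is one. If $x$ is ambiguous, then $|P(x-y_i)|\le r+2t_i$ for some $i$. A unit vector $e$ satisfies $\mathbb P(|Pe|\le\eta)\lesssim\eta^k$. So the probability that $x$ is ambiguous is bounded by a multiple of the sum in the statement. The same holds for $X$, which is independent of $\theta$.

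If $|X-Y'|\ge\rho$, then $X$ is ambiguous, or $Y'\notin S$, or $|P(X-Y')|>r$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.2.* Suppose $k\ge1$. The functions $\hat\mu_n$ converge pointwise, and their norms in $L^2(|\zeta|^{k-N}d\zeta)$ converge to that of $\hat\mu$. Hence $I_k(\mu_n-\mu)\to0$. Splitting the integral at $|\zeta|=1$ gives $I_j(\mu_n-\mu)\to0$ for $1\le j\le k$.

Starting from $d_1\to0$, Proposition 3.1 now yields $d_{k+1}\to0$. This also holds for $k=0$, and it is the claim if $k=N-1$.

Otherwise, apply Proposition 3.2 with $k+1$ in place of $k$. Fix a small $\rho$, and choose a compact $S$ of $(k+1)$-dimensional measure zero with $\mu(S^c)\le\rho$. Choose the cover, and then $r$, so that the sum is at most $\rho$. Then $\limsup_n d_N\lesssim\rho$. ∎

*Proof of Theorem 1.3.* (1) Let $k=\lceil s\rceil$. Every integer $j<k$ is smaller than $s$. By Lemma 2.1 and Proposition 3.1, $d_k$ is thus bounded by a multiple of a positive power of $\mathcal W_1$. If $k=N$, we are done.

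Otherwise $k>s$, and $S=\operatorname{supp}\mu$ is covered by $O(r^{-s})$ balls of radius $r$. Proposition 3.2 gives
$$d_N\lesssim\rho+(d_k+\mathcal W_1)/r+r^{k-s}\rho^{-k}.$$
Take $r=\min(1,d_k+\mathcal W_1)^{1/2}$ and $\rho=r^{(k-s)/(k+1)}$.

(2) Let $m$ and $m'$ be uniform on the unit discs of $E=\operatorname{span}(e_1,\dots,e_s)$ and $E'=\operatorname{span}(e_2,\dots,e_{s+1})$. Let $\mu_n$ be the normalisation of $(1+\frac12\cos nx_1)m+m'$. These measures are uniformly Ahlfors regular and converge weakly to $\mu=(m+m')/2$.

For almost every $\theta$, the first $s$ coordinates are injective on both $E$ and $E'$, and the first $s+1$ are injective on $E+E'$. Coordinate $s+1$ is then given on the two discs by different linear functions $\ell,\ell'$ of $x\in\mathbb R^s$. If $a,a'$ are the projected densities of the two parts of $\mu$, then
$$\Psi(\mu^\theta):=\mathbb E\operatorname{Var}(X_{s+1}|X_{1:s})=\int(\ell-\ell')^2\frac{aa'}{a+a'}\,dx.$$
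Both densities are positive near $0$. For $\mu_n$, up to a factor tending to one, $a$ is replaced by $a(1+\frac12\cos(n\xi\cdot x))$ with some $\xi\ne0$. The integrand is strictly concave in $a$ where $a'>0$ and $\ell\neq\ell'$, so $\lim_n\Psi(\mu_n^\theta)<\Psi(\mu^\theta)$. By (2.2), $\Psi$ is Lipschitz for $\mathcal{AW}$ on probabilities on $B$. ∎

## 4. The optimal exponents

The following three subsections prove Theorem 1.4. Throughout, $s=N-1+\beta$.

### 4.1. The adapted Wasserstein distance

Couple the first $N-1$ coordinates step by step by maximal couplings, and the last one by the quantile coupling. On $\{X_{<k}=Y_{<k}\}$, the law of the common value is dominated by $p_{k-1}$. By (2.1), the first disagreement occurs at step $k<N$ with probability at most $\|p_k-q_k\|_1\le\|p_{N-1}-q_{N-1}\|_1$. Using (3.1) for the last step, and then Lemma 2.2, we find
$$\overline{\mathcal{AW}}(\mu,\nu)\lesssim I_{N-1}(\mu-\nu)^{1/2}.$$
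By Lemma 2.1, every exponent below $\beta/2$ is admissible.

For the converse let $\rho$ be small. Take concentric spheres whose radii run through $[\frac12,\frac34]$ with spacing $\rho^\beta$, and let $\nu$ be uniform on their $\rho/2$-neighbourhood. Its density has order $\rho^{\beta-1}$. A ball of radius $t\le1$ has mass
$$\lesssim\rho^{\beta-1}\min(t,\rho)\,t^{N-1}(1+t\rho^{-\beta})\lesssim t^s .$$

Choose a maximal $\rho$-separated set on each sphere, and let $Z$ be the union of these sets. Fix a small continuous radial function $\psi\ne0$, supported in $B(0,\frac12)$, with $\int\psi=0$. With independent random signs $\epsilon_z$, put
$$\mu=\nu+\rho^{\beta-1}\sum_{z\in Z}\epsilon_z\,\psi\Big(\frac{x-z}\rho\Big)dx. \tag{4.1}$$
Then $0\le\mu\le2\nu$. Mass is only rearranged within balls of diameter $\rho$, so $\mathcal W_2(\mu,\nu)\le\rho$.

Fix a frame and use its coordinates. Since $\nu$ is radial, its last coordinate has conditional mean zero. So (2.2) gives
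$$\mathcal{AW}(\mu^\theta,\nu^\theta)\ge\int_{\mathbb R^{N-1}}\Big|\sum_z\epsilon_za_z(x)\Big|dx,\qquad a_z(x):=z_N\rho^\beta\psi^\flat\Big(\frac{x-z_{<N}}\rho\Big),$$
where $\psi^\flat=\int\psi\,dx_N$. This function is not zero, because $\hat\psi$ is radial and nonzero.

The vertical lines with $|x|\le\frac14$ cross the spheres transversally, so $O(\rho^{-\beta})$ of the $a_z(x)$ are nonzero there. On the other hand, $\gtrsim\rho^{-s}$ points $z$ satisfy $|z_{<N}|\le\frac18$, and each has $\int|a_z|\gtrsim\rho^s$. By the Khintchine and Cauchy–Schwarz inequalities, the mean of $\mathcal{AW}(\mu^\theta,\nu^\theta)$ over the signs is
$$\gtrsim\rho^{\beta/2}\sum_z\int_{|x|\le1/4}|a_z|\gtrsim\rho^{\beta/2}.$$
By Fubini's theorem, some choice of signs has $\overline{\mathcal{AW}}(\mu,\nu)\gtrsim\rho^{\beta/2}$. Hence $\alpha_{N,s}(\overline{\mathcal{AW}})=\beta/2$.

### 4.2. An exponent of order $1/\log N$

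Iterating Proposition 3.1 loses a constant factor in the exponent at every step. We replace most of these steps by an estimate that uses all available derivatives.

**Lemma 4.1.** *Let $\sigma\ge2$ be an integer and $0<b\le a$. Let $P$ be a smooth curve in a Banach space, supported in $[-2,2]$, with $\int\|P^{(\sigma)}\|\le a$. Then*
$$\int\frac{\|P'\|}{b+\|P\|}\le C_\sigma\,(a/b)^{1/(\sigma-1)}\log(2a/b).$$

*Proof.* Split $[-2,2]$ into $O(1/r)$ intervals of length at most $r=(b/2a)^{1/(\sigma-1)}$. On each interval, the Taylor polynomial $T$ of degree $\sigma-1$ satisfies $\|P-T\|\le b/2$ and $\|P'-T'\|\le b/2r$. The integrand is therefore at most
$$\frac1{2r}+\frac{\|T'\|}{b/2+\|T\|}.$$
The polynomial $T$ takes values in a space of dimension at most $\sigma$. Its coordinates $T_i$ in an Auerbach basis satisfy $|T_i|\le\|T\|\le C_\sigma a$ and $\|T'\|\le\sum_i|T_i'|$.

The interval splits into at most $2\sigma$ pieces on which $|T_i|$ is monotone. Hence the integral of $|T_i'|/(b/2+|T_i|)$ over the interval is at most $C_\sigma\log(2a/b)$. Sum over $i$ and over the intervals. ∎

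The next statement concerns a fixed frame and needs no lower bound on the densities.

**Proposition 4.2.** *Let $\sigma_1,\dots,\sigma_n\ge2$ be integers and $h=\sum_k1/\sigma_k$. Let $\mu,\nu$ be probabilities on the unit ball of $\mathbb R^n$ with densities $p,q$. Suppose that $\|p_k\|_{H^{\sigma_k}(\mathbb R^k)}\le A$ for all $k\le n$, where $A\ge1$. Then*
$$\mathcal{KR}(\mu,\nu)\le C(n,\sigma_1,\dots,\sigma_n)\,A\,\|p-q\|_1^{1/(11+9h)}.$$

*Proof.* Put $\tau=\|p-q\|_1$, $b=\tau^{1/(11+9h)}$ and $\varepsilon=\tau/b$. We may assume that $b>0$ is small and that $Ab\le1$. After convolution with a product mollifier, we may also assume that $p,q$ are smooth and supported in $[-2,2]^n$. Let $(X,Y)$ be their Knothe–Rosenblatt coupling.

*Step 1: a good event.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator. By [7], smooth functions $u$ satisfy
$$|u(y)-u(x)-\nabla u(x)\cdot(y-x)|\lesssim|x-y|^2\big(\mathcal M|\nabla^2u|(x)+\mathcal M|\nabla^2u|(y)\big). \tag{4.2}$$
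Define
$$R_k(x_{<k})=\int\mathcal M\big|\nabla^2p_k(\cdot,t)\big|(x_{<k})\,dt\quad(k\ge2),\qquad A_{jk}(x_{<j})=\int|\partial_j^{\sigma_k}p_k|\,dx_{j:k}\quad(j\le k).$$
Let $G$ be the set where all $p_k$ are at least $b$ and all $p_k,R_k,A_{jk}$ are at most $b^{-3}$.

Each of these functions has integral $O(A)$ over its cube; for $R_k$ this uses the $L^2$ maximal inequality. So it exceeds $b^{-3}$ only on a set of Lebesgue measure $O(b^2)$. By Cauchy–Schwarz, that set has probability $O(Ab)$. The constants $A_{1k}$ are below $b^{-3}$ because $b$ is small. Also $\mu(p_k<b)\lesssim b$. Thus $\mu(G^c)\lesssim Ab$, and $\nu(G^c)\le\mu(G^c)+\tau$.

By (2.1), $\mathbb E\|K^\mu_k(Y_{<k})-K^\nu_k(Y_{<k})\|_1\le2\tau$. Therefore, with probability $1-O(Ab)$,
$$X,Y\in G\quad\text{and}\quad\|K^\mu_k(Y_{<k})-K^\nu_k(Y_{<k})\|_1\le\varepsilon\ \text{ for all }k. \tag{4.3}$$

*Step 2: a linear majorant.* Put $c_k=p_k/p_{k-1}$ and
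$$D_{jk}(x_{<k})=\frac1{p_{k-1}}\int|\partial_jp_k|\,dx_k\qquad(j<k).$$
Let $G_j$ be the set of those $x_{1:j}$ with $p_j\ge b$ and $A_{jk}\le b^{-3}$ for all $k\ge j$. Define recursively
$$w_k=\varepsilon+\sum_{j<k}(1+2D_{jk})v_j,\qquad v_k=2w_k\mathbf 1_{G_k}/c_k,$$
with all functions evaluated at $X$. Note that $w_k$ depends only on $X_{<k}$.

For $j<k$, consider the $L^1$-valued curve $P(t)=p_k(X_{<j},t,\cdot)$, whose norm is $p_j(X_{<j},t)$. We have $\mathbb E[D_{jk}|X_{1:j}]\le\|P'(X_j)\|/\|P(X_j)\|$. The factor $1/c_j$ in $v_j$ cancels the conditional density of $X_j$. Hence
$$\mathbb E\big[(1+2D_{jk})v_j\,\big|\,X_{<j}\big]\le2w_j\int\mathbf 1_{G_j}(X_{<j},t)\Big(1+2\frac{\|P'(t)\|}{\|P(t)\|}\Big)dt\lesssim b^{-9/\sigma_k}w_j.$$
The last step is Lemma 4.1 with $a=b^{-3}$, together with $4/(\sigma_k-1)\le8/\sigma_k$.

By induction, $\mathbb Ew_k\lesssim\varepsilon b^{-9h}=b^{10}$. So, with probability $1-O(b)$,
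$$w_k\le b^9\ \text{ for all }k. \tag{4.4}$$

*Step 3: comparison.* Assume (4.3) and (4.4). Then $c_k\ge b^4$ and $v_k\le2b^5$. We show by induction that $|X_k-Y_k|\le v_k$.

By (2.1) and (4.2),
$$\|K^\mu_k(X_{<k})-K^\mu_k(Y_{<k})\|_1\le2\sum_{j<k}D_{jk}|X_j-Y_j|+Cb^{-4}|X_{<k}-Y_{<k}|^2.$$
For small $b$, the induction hypothesis bounds the last term by $\sum_{j<k}v_j$. So the distribution functions $F$ of $K^\mu_k(X_{<k})$ and $F'$ of $K^\nu_k(Y_{<k})$ differ by at most $w_k/2$.

The bound on $A_{kk}$ makes $p_k(X_{<k},\cdot)$ Lipschitz with constant $O(b^{-3})$. Its value at $X_k$ is at least $b$, so it stays above half that value on $[X_k-v_k,X_k+v_k]$. Since $F(X_k)=U_k$, we obtain
$$F(X_k-v_k)\le U_k-w_k,\qquad F(X_k+v_k)\ge U_k+w_k.$$
Hence $F'(X_k-v_k)<U_k<F'(X_k+v_k)$, which gives $|X_k-Y_k|\le v_k$.

Altogether, $\mathbb E|X-Y|_1\lesssim b^5+Ab$. ∎

Now let $\mu,\nu\in\mathcal F_s(\Lambda)$ and $\delta=\mathcal W_1(\mu,\nu)$. We may assume $\delta\le1$.

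Suppose $N\ge6$. Take $n=N-5$ and $\sigma_k=\lfloor(N-1-k)/2\rfloor$, so that $h\le2\log N$. Apply Proposition 4.2 to the first $n$ coordinates in each frame. By (2.5), we can choose $A$ with $\mathbb EA^2\lesssim1$. By Lemmas 2.1 and 2.2, $\mathbb E\|p_n-q_n\|_1\lesssim\delta^{1/4}$. The Cauchy–Schwarz and Jensen inequalities give
$$d_n\lesssim\delta^{1/(44+72\log N)}.$$
If $N\le5$, start instead from $d_1\le\delta$.

In both cases at most five steps remain, for which we use Proposition 3.1 and Lemma 2.1. For $k\le N-2$, take $\kappa=1/2$; optimising $r$ multiplies the exponent by $1/5$. For $k=N-1$, take $\kappa=\beta/2$; this multiplies it by at least $\beta/5$. Hence $\alpha_{N,s}(\overline{\mathcal{KR}})\ge c\beta/\log N$.

### 4.3. A cascade of errors

For small $a>0$ we construct measures with uniformly bounded densities and supports such that
$$\overline{\mathcal{KR}}(\mu,\nu)\gtrsim a,\qquad\mathcal W_1(\mu,\nu)\lesssim a^{1+H}. \tag{4.5}$$
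After a fixed dilation they belong to $\mathcal F_N(\Lambda)\subseteq\mathcal F_s(\Lambda)$ for some $\Lambda=\Lambda(N)$. This will complete the proof of Theorem 1.4.

*Construction.* For $1\le k<N$ put
$$r_k=a^{1/(N-k)},\qquad n_k=\lceil L_kr_k^{-k}\rceil,\qquad\eta_k=r_k\cdots r_{N-1},$$
and put $\eta_N=1$. The constants $L_k\ge1$ will be chosen independently of $a$.

The $k$-th *family* consists of $n_k$ balls of radius $r_k$. All centres are independent and uniform in $B$. Let $\pi_k$ be the average of the uniform laws on these balls, let $\pi_0$ be uniform on $B$, and set $\pi=\frac1N\sum_{k=0}^{N-1}\pi_k$.

Let $m_\pm$ be uniform on $B(\pm10e_1,1)$. With $\delta=a\eta_1=a^{1+H}$, define
$$\mu=a\pi+(1-a)m_+,\qquad\nu=\mu+\delta(m_--m_+).$$
Then $\mathcal W_1(\mu,\nu)\lesssim\delta$.

The probability that $N+1$ balls of family $k$ have a common point is at most $n_k^{N+1}(2r_k)^{N^2}$, which tends to zero with $a$. Outside these events, $a\pi_k$ has density $\lesssim ar_k^{k-N}=1$.

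Consider a frame with $\theta_1\cdot e_1\ge\frac12$; such frames have positive probability. The first coordinate then separates $m_-$, $\pi$ and $m_+$. Substituting $U_1=aV_1$, we see that on $\{\eta_1<V_1<1\}$ the Knothe–Rosenblatt coupling of $\mu^\theta$ and $\nu^\theta$ is
$$X=Q^{\pi^\theta}(V_1,V_2,\dots,V_N),\qquad Y=Q^{\pi^\theta}(V_1-\eta_1,V_2,\dots,V_N).$$
Let $V$ be uniform on $(0,1)^N$ and read $V_1-\eta_1$ modulo one. The law of the random measure $\pi^\theta$ does not depend on $\theta$, so we drop $\theta$. Below, $p_k$ denotes the marginal densities of $\pi$, and probabilities include the centres.

Put $J=[-\frac1{4N},\frac1{4N}]$. We claim that, for small $a$, the events
$$E_k=\big\{X_{1:k}\in J^k,\ \ p_k(X_{1:k})\le(16N)^k,\ \ |X_k-Y_k|\ge c_k\eta_k\big\}$$
have probability at least $c_k$, with $c_k>0$ depending only on $N,L_1,\dots,L_{k-1}$.

Note that $X_1\in J$ implies $V_1>\eta_1$ for small $a$. So the claim for $k=N$, the estimate on overlaps and Fubini's theorem yield a realisation with (4.5).

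*An observation on quantiles.* Let $F,F'$ be distribution functions, where $F$ has a density $f\ge c$ on $J$. Suppose that $|F-F'|\ge\eta$ on at least half of $J$, and put $\ell=\eta/(32N)$. Then their quantile coupling $(\xi,\xi')$ satisfies
$$\mathbb P\big(\xi\in J,\ f(\xi)\le16N,\ |\xi-\xi'|\ge\ell\big)\ge c/(8N). \tag{4.6}$$
Indeed, by Markov's inequality each of the sets $\{f>16N\}$ and $\{t:F'(t+\ell)-F'(t-\ell)\ge\eta\}$ has measure at most $1/(16N)$. Removing them from the given half of $J$ leaves measure at least $1/(8N)$. At the remaining points, $F(t)\notin[F'(t-\ell),F'(t+\ell)]$. So $\xi=t$ forces $|\xi'-t|\ge\ell$.

The component $\pi_0$ gives $p_k\gtrsim1$ on $J^k$. Apply (4.6) to the distribution function $F$ of $X_1$ and to $F'=\mathbf 1_{[-3,\infty)}\min(F+\eta_1,1)$. This proves the claim for $k=1$.

*Induction, first part: one weight changes.* Assume the claim for some $k<N$, and write $r=r_k$. Call $x\in J^k$ *surrounded* if every ball of radius $r/100$ centred in $B(x,r)$ contains the projection to $\mathbb R^k$ of a centre from family $k$.

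A fixed $x$ fails to be surrounded with probability at most $Ce^{-cL_k}$, where $c,C$ depend only on $N$. On $E_k$ the density of $X_{1:k}$ is bounded by $(16N)^k$. We can therefore fix $L_k$ so that, with probability at least $c_k/2$, the event $E_k$ occurs and $x=X_{1:k}$ is surrounded. We work on this event. Put $y=Y_{1:k}$ and $v=(y-x)/|y-x|$.

The kernel $K^\pi_{k+1}(x)$ is a mixture over all the balls. A ball of family $k$ with projected centre $z$ has weight
$$\lambda_z(x)=\frac{c_{N,k}}{n_kr^k\,p_k(x)}\Big(1-\frac{|x-z|^2}{r^2}\Big)_+^{(N-k)/2}.$$
This is $\gtrsim1$ if $|x-z|\le0.96\,r$. We show that some $z$ satisfies
$$|\lambda_z(x)-\lambda_z(y)|\gtrsim\min(1,|x-y|/r)\gtrsim\eta_{k+1}. \tag{4.7}$$

- If $|x-y|\ge r/10$, take $z$ within $r/100$ of $x-0.95\,rv$. Then $\lambda_z(x)\gtrsim1$ and $\lambda_z(y)=0$.
- Otherwise, take $z_\pm$ within $r/100$ of $x\pm rv/2$. From $x$ to $y$, the distance to $z_+$ decreases and the squared distance to $z_-$ increases by at least $0.98\,r|x-y|$. So $\lambda_{z_-}/\lambda_{z_+}$ is multiplied by at most $1-c|x-y|/r$. Both weights are $\gtrsim1$ at $x$, so one of them satisfies (4.7).

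*Induction, second part: no cancellation.* Condition on $V_{1:k}$ and on the first $k$ coordinates of all centres. This determines $x$, $y$, all weights and a choice of ball in (4.7). The $(k+1)$-th coordinates of the centres are still independent. Condition also on all of them except the coordinate $\zeta$ of the chosen ball.

Since $|z|\le\frac12$, each of the events $\{\zeta\le-\frac12\}$ and $\{\zeta\ge\frac12\}$ has conditional probability $\gtrsim1$. Let $F_x,F_y$ be the distribution functions of $K^\pi_{k+1}(x)$ and $K^\pi_{k+1}(y)$. On $J$, the chosen ball contributes $\lambda_z(x)-\lambda_z(y)$ to $F_x-F_y$ in the first event and $0$ in the second. The other contributions do not depend on $\zeta$.

Hence, in at least one of the two events, $|F_x-F_y|\gtrsim\eta_{k+1}$ on half of $J$. The density $p_{k+1}(x,\cdot)/p_k(x)$ of $F_x$ is $\gtrsim1$ on $J$. Now (4.6) gives the claim for $k+1$. ∎

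**Remark 4.3.** These measures satisfy $\mu,\nu\le\Lambda\gamma$ for some $\Lambda=\Lambda(N)$, and $\mathcal W_2(\mu,\nu)\lesssim a^{(1+H)/2}$. So Theorem 1.5(1) fails without the lower density bound as soon as $H>3$.

## 5. Densities comparable to the Gaussian

### 5.1. Averaging on Gaussian space

On $L^2(\gamma)$ in dimension $n\ge2$, let $\mathcal N_e=-\partial_e^2+(e\cdot x)\partial_e$ for a unit vector $e$. Put $\mathcal N=\sum_i\mathcal N_{e_i}$, $R_e=(1+\mathcal N_e)^{-1}$ and $\|u\|_{-1}=\|(1+\mathcal N)^{-1/2}u\|_2$.

**Lemma 5.1.** *For $u\in L^2(\gamma)$,*
$$\mathbb E\langle u,R_{\theta_1}R_{\theta_2}u\rangle\lesssim\|u\|_{-1}^2,\qquad\mathbb E\langle u,R_{\theta_1}u\rangle\lesssim\|u\|_2\|u\|_{-1}.$$

*Proof.* Pass to $L^2(dx)$ by multiplying with the square root of the Gaussian density. Then $1+\mathcal N_e$ becomes $-\partial_e^2+(e\cdot x)^2/4+1/2$. Hence
$$R_e\le4(1-\partial_e^2)^{-1},\qquad R_e\le4(1+(e\cdot x)^2)^{-1}.$$
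These inequalities involve a single variable, so they tensorise over orthogonal directions.

On the sphere of radius $\rho$, the mean of $(1+\xi_1^2)^{-1}(1+\xi_2^2)^{-1}$ is $O((1+\rho^2)^{-1})$, and the mean of $(1+\xi_1^2)^{-1}$ is $O((1+\rho^2)^{-1/2})$. With $B_1=1-\Delta$ and $B_2=1+|x|^2$, we obtain
$$\mathbb E R_{\theta_1}R_{\theta_2}\lesssim B_i^{-1},\qquad\mathbb ER_{\theta_1}\lesssim B_i^{-1/2}\qquad(i=1,2). \tag{5.1}$$

Let $L=1-\Delta+|x|^2/4=1+\mathcal N+n/2$ and $w=L^{-1}u$. Split $u=u_1+u_2$ with $u_1=B_1w$ and $u_2=|x|^2w/4$. Since $|x|^2$ is quadratic in the creation and annihilation operators, $\|u_1\|_2+\|u_2\|_2\lesssim\|u\|_2$. Moreover,
$$\|B_1^{-1/2}u_1\|_2^2+\|B_2^{-1/2}u_2\|_2^2\le\langle w,Lw\rangle\le\|u\|_{-1}^2.$$
Apply (5.1) with index $i$ to $u_i$, and use Cauchy–Schwarz. ∎

We now work on the space of pairs $(\theta,x)$ under the product of Haar measure and $\gamma$, with the filtration $\mathcal H_k=\sigma(\theta_{1:k},x_{1:k})$. A function $u$ is evaluated at $\sum_ix_i\theta_i$, and $\partial_j$ is the derivative in direction $\theta_j$. Let $u_k$ be the Gaussian average of $u$ over $x_{k+1},\dots,x_N$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, set
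$$S_ku=\frac1{\varphi(x_k)}\int_{-\infty}^{x_k}\big(u_k(x_{<k},y)-u_{k-1}(x_{<k})\big)\varphi(y)\,dy,\qquad[u]_k=|S_ku|+|u_{k-1}|.$$
By rotation invariance of $\gamma$, both $[u]_k$ and $[\partial_ju]_k$ with $j<k$ are $\mathcal H_k$-measurable. Integrating over the shorter tail shows $|S_ku|\lesssim\|u\|_\infty$.

In the variable $x_k$, the operator $S_k$ sends the normalised Hermite polynomial $h_m$ to $-h_{m-1}/\sqrt m$. Also, the projection onto constants in $x_{k+1}$ is dominated by $R_{\theta_{k+1}}$. Hence $\int[u]_k^2\,d\gamma$ is at most $4\langle u,R_{\theta_k}R_{\theta_{k+1}}u\rangle$ for $k<N$, and at most $4\langle u,R_{\theta_N}u\rangle$ for $k=N$. Lemma 5.1 gives
$$\mathbb E[u]_k^2\lesssim\|u\|_{-1}^2\quad(k<N),\qquad\mathbb E[u]_N^2\lesssim\|u\|_2\|u\|_{-1}. \tag{5.2}$$

The same argument applies inside every slice. Let $u$ be smooth and bounded, with bounded gradient. Given $\mathcal H_{j-1}$, let $v$ be the restriction of $u$ to the affine subspace with prescribed $x_{<j}$. The vectors $\theta_j,\dots,\theta_N$ form a Haar frame of this subspace.

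For a fixed orthonormal basis $(e_i)$ of the slice, a nonnegative quadratic form at $\partial_jv$ is at most the sum of its values at the $\partial_{e_i}v$. The Hermite expansion gives $\sum_i\|\partial_{e_i}v\|_{-1}^2\le\|v\|_2^2$. So Lemma 5.1, in dimension $N-j+1$, yields
$$\mathbb E\big([\partial_ju]_k^2\,\big|\,\mathcal H_{j-1}\big)\lesssim\begin{cases}\mathbb E(u^2|\mathcal H_{j-1}),&j<k<N,\\ \|u\|_\infty\|\nabla u\|_\infty,&j<k=N.\end{cases} \tag{5.3}$$
Because these bounds are conditional, second moments suffice for products of any length.

**Lemma 5.2.** *Let $1\le j_1<\dots<j_{r+1}\le N$. For $0\le i\le r$, let $Z_i\ge0$ be $\mathcal H_{j_{i+1}}$-measurable. Suppose that, for constants $z_i\geq0$, we have $\mathbb EZ_0^2\le z_0^2$ and $\mathbb E(Z_i^2|\mathcal H_{j_i-1})\le z_i^2$ for $i\ge1$. Then $\mathbb E\prod_iZ_i\le\prod_iz_i$.*

*Proof.* Separate the even and the odd factors by Cauchy–Schwarz. The variables $Z_{i-2},Z_{i-4},\dots$ are $\mathcal H_{j_i-1}$-measurable. So in each of the two products of squares, the factors can be removed one at a time, starting with the last. ∎

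### 5.2. Stability and regularity

*Proof of Theorem 1.5.* Write $\mu=f\gamma$, $\nu=g\gamma$ and $\delta=\mathcal W_2(\mu,\nu)$, so that $\delta\lesssim1$. The Ornstein–Uhlenbeck semigroup $e^{-\epsilon\mathcal N}$ preserves $\mathcal G(\Lambda)$. By the approximation result in Section 2.1 and Fatou's lemma, we may assume in (1) and (2) that $f,g$ are smooth with bounded derivatives.

We first recall Loeper's argument [14]. Along the trajectories of a displacement interpolation, the Lebesgue density is bounded by the weighted geometric mean of its endpoint values [17]. As $\gamma$ is log-concave, all interpolants between $\mu$ and $\nu$ are at most $\Lambda\gamma$. Hence $\int\psi\,d(\nu-\mu)\le\sqrt\Lambda\,\delta\,\|\nabla\psi\|_2$ for test functions $\psi$, and so
$$\|g-f\|_{-1}\le\sqrt\Lambda\,\delta. \tag{5.4}$$

The $k$-th conditional distribution function of $\mu^\theta$ is
$$F_k^f=\Phi(x_k)+\varphi(x_k)\,b_k(f),\qquad b_k(f):=S_kf/f_{k-1},$$
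and $\partial_kF_k^f\ge\Lambda^{-2}\varphi(x_k)$. The two-sided bounds on the densities give
$$|b_k(f)-b_k(g)|\lesssim[f-g]_k,\qquad|\partial_jb_k(f)|\lesssim[\partial_jf]_k\quad(j<k). \tag{5.5}$$

*Assertion (2).* Let $f^t=(1-t)f+tg$, and let $X^t$ be the quantile process of $(f^t\gamma)^\theta$ evaluated at $U$. Differentiate the identity $F_k^{f^t}(X^t_{1:k})=U_k$ in $t$. By (5.5),
$$|\dot X_k^t|\lesssim[g-f]_k+\sum_{j<k}[\partial_jf^t]_k\,|\dot X_j^t|,$$
where the brackets are evaluated at $(\theta,X^t)$. Iterating, we bound $|\dot X^t_k|$ by a constant times the sum of the products
$$[g-f]_{j_1}\prod_{i=1}^r[\partial_{j_i}f^t]_{j_{i+1}},\qquad j_1<\dots<j_{r+1}=k. \tag{5.6}$$
The law of $(\theta,X^t)$ has density at most $\Lambda$ with respect to our product measure. For $k<N$, Lemma 5.2 and (5.2)–(5.4) show that each product has expectation $O(\delta)$. Integration over $t$ proves (2).

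*Assertion (1).* With $X=X^0$ and $Y=X^1$,
$$\mathbb E|X_N-Y_N|=\mathbb E\int\big|b_N(f)(X_{<N},y)-b_N(g)(Y_{<N},y)\big|\varphi(y)\,dy.$$
Let $\tilde f=e^{-\delta^2\mathcal N}f$. Then $\|\nabla\tilde f\|_\infty\lesssim1/\delta$ and $\|f-\tilde f\|_{-1}+\|g-\tilde f\|_{-1}\lesssim\delta$. By (5.2) and (5.5), replacing both $f$ and $g$ by $\tilde f$ in the integrand costs $O(\delta^{1/2})$. What remains is at most a constant times
$$\sum_{j<N}\int_0^1\mathbb E\,|\dot X_j^t|\int[\partial_j\tilde f]_N(X^t_{<N},y)\,\varphi(y)\,dy\,dt.$$
This leads to the products (5.6) with one additional factor. By (5.3), that factor has conditional second moment $O(1/\delta)$. Lemma 5.2 gives the bound $O(\delta\cdot\delta^{-1/2})$, as required.

For sharpness, use (4.1) with $\beta=1$ and with $\gamma$ in place of $\nu$. If $\psi$ is small enough, then $\mu\in\mathcal G(\Lambda)$. The lower bound in Section 4.1 used only that $\nu$ is radial. So $\overline{\mathcal{AW}}(\mu,\gamma)\gtrsim\rho^{1/2}$ for some choice of signs, while $\mathcal W_2(\mu,\gamma)\le\rho$.

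*Assertion (3).* First let $f$ be smooth. The map $T=T^\theta$ solves $F_k^f(T_{1:k}(z))=\Phi(z_k)$. Thus $\Phi(z_k)\le\Lambda^2\Phi(T_k)$, and likewise for $1-\Phi$. Concavity of $\varphi\circ\Phi^{-1}$ then gives $\varphi(z_k)\le\Lambda^2\varphi(T_k)$. Differentiating the equation, we find
$$0\le\frac{\partial T_k}{\partial z_k}\le\Lambda^4,\qquad\Big|\frac{\partial T_k}{\partial z_j}\Big|\lesssim\sum_{j\le i<k}[\partial_if]_k(T)\,\Big|\frac{\partial T_i}{\partial z_j}\Big|\quad(j<k).$$
So $|\nabla T_k|$ is bounded by a sum of products as in (5.6), with first factor $1$. For $k<N$, Lemma 5.2 gives $\mathbb E\int|\nabla T_k|\,d\gamma\lesssim1$.

For general $f$, let $T^\epsilon$ be the map associated with $f^\epsilon=e^{-\epsilon\mathcal N}f$, along a sequence $\epsilon\to0$. By Section 2.1 and dominated convergence, $T^\epsilon\to T$ in $L^1(d\theta\otimes\gamma)$. By (5.3), the factors $[\partial_if^\epsilon]_k$ with $i<k<N$ converge in $L^2$. Their squares are therefore uniformly integrable.

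Suppose that $A_\epsilon,B_\epsilon\ge0$ are uniformly integrable, that $A_\epsilon$ is $\mathcal H$-measurable, and that $\mathbb E(B_\epsilon|\mathcal H)\le C$. Splitting according to whether $A_\epsilon$ exceeds a large constant shows that $A_\epsilon B_\epsilon$ is uniformly integrable. Hence the even and the odd products of squares in Lemma 5.2 are uniformly integrable, and their sum dominates the full product.

Since $(\theta,T^\epsilon)$ has density at most $\Lambda$, the gradients $\nabla T_k^\epsilon$ are uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1(d\theta\otimes\gamma)$. For almost every $\theta$, the limit is the weak gradient of $T_k^\theta$, and it satisfies the same bound. ∎
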